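\documentclass[letterpaper,9pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,cite,tabularx}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\dir}{\tilde{\phi}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\begin{document}
\title{A Short Convergence Proof for\\ Gray-Box Nonlinear Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gray-box feedback optimization steers a plant by mixing a gradient computed from an inexact sensitivity matrix with a gradient estimate computed from measured objective values. He, Bolognani, Muehlebach, and D\"orfler established its convergence for nonconvex problems through randomized smoothing, a second-moment recursion, and a case analysis of the mixing schedule. We give a short, self-contained proof of their theorem. One Taylor expansion shows that the update direction is aligned with the gradient on average, and that its length obeys a stable linear recursion on every sample path. The triangle inequality and the descent inequality then complete the argument. No smoothed objective appears, and all schedules are treated at once. The proof retains the original assumptions, parameters, constants, and rates. It also lowers the dimensional factor in the exploration term from quadratic to linear.
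\end{abstract}

\section{Introduction}\label{sec:introduction}
Operators of power networks and industrial processes must choose good set points although they know their plants only approximately. Feedback optimization addresses this task by running an optimization algorithm in closed loop, so that measurements take the place of model predictions \cite{simonetto}. A convergence certificate for such a loop tells the designer what model error and exploration will cost. The simpler its proof, the easier the certificate is to verify and to adapt when the design changes.

\subsection{Related Work}
A gradient-based controller needs the steady-state sensitivity of the plant. \emph{Model-based} controllers take it from a model or estimate it online \cite{picallo}. \emph{Model-free} controllers perturb the input and infer a descent direction from objective values \cite{hemodelfree}, following zeroth-order optimization \cite{flaxman,nesterov}. The \emph{gray-box} controller of He, Bolognani, Muehlebach, and D\"orfler \cite{hegray} moves along a convex combination of the two directions. Their main theorem bounds the average squared gradient of a nonconvex objective and gives rates for three levels of sensitivity accuracy.

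The closest other analyses concern the model-free component, which is the one-point residual estimate of Zhang, Zhou, Ji, and Zavlanos \cite{zhang}. In dimension $p$, they reach a mean squared gradient of $\varepsilon$ within $\mathcal{O}(p^3\varepsilon^{-3/2})$ iterations. Chen, Tang, and Li \cite{chen} interpret the residual as a high-pass filter and obtain $\mathcal{O}(p^{3/2}\varepsilon^{-3/2})$. Ye and Chang \cite{ye} obtain $\mathcal{O}(p\varepsilon^{-3/2})$ by proving convergence for a smoothed objective and transferring it to the original one. All three works use randomized smoothing, and these results do not include a model-based direction.

More recent methods combine partial gradient information with exploration through summable weights \cite{huang}, control variates \cite{ryabchenko}, or two-point tracking of the unknown gradient component \cite{chayti}. Their guarantees concern different algorithms. We know of no proof of the gray-box theorem other than the one in \cite{hegray}.

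\subsection{Motivation}
The proof in \cite[Appendices~A--C]{hegray} quotes a smoothing lemma, establishes four further lemmas, and then treats decreasing and increasing combination coefficients separately. This case distinction has a specific cause. A random directional derivative is bounded by the full gradient norm, which puts a factor $p^2$ into the second moment of the update. The step size supplies only $1/p$, so the remaining factor has to be recovered from the formula for the coefficients.

Sharper moment bounds, such as \cite[Lemma~3]{ye}, avoid this loss but still pass through the smoothed objective. We observe that the fact behind such bounds, namely that a uniform unit vector has covariance $I/p$, also makes smoothing unnecessary here. Applied to a single Taylor expansion, it controls both the mean and the size of the update.

\subsection{Contributions}
\begin{itemize}
    \item We prove the main theorem of \cite{hegray} from one elementary lemma. The memory of the residual estimate is handled by a linear inequality along sample paths and the triangle inequality.
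    \item The same argument gives a stronger certificate. It holds for every horizon and every sequence of combination coefficients, and its exploration term contains $p$ in place of $p^2$.
\end{itemize}

The individual tools are classical. Taylor expansion of randomly perturbed function values is used in \cite{spall}, and the telescoped descent inequality is standard for stochastic and biased gradients \cite{ghadimi,ajalloeian}. The idea that the residual estimate contracts when the step size is small relative to the exploration radius is due to \cite{zhang}. Closing a loop in a signal norm is the small-gain method \cite{zames}, applied to optimization algorithms in, e.g., \cite{nedic}. Our contribution is the short proof assembled from them.

Section~\ref{sec:formulation} sets up the problem, and Section~\ref{sec:design} recalls the controller. Section~\ref{sec:analysis} states the results and compares them with earlier ones. Section~\ref{sec:conclusion} concludes, and the appendix contains the complete proofs.

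\section{Problem Formulation and Preliminaries}\label{sec:formulation}
\subsection{Problem Formulation}
A plant maps an input $u\in\R^p$ to the steady-state output $y=h(u,d)\in\R^q$, where the disturbance $d$ is constant and unknown. Given a differentiable cost $\Phi:\R^p\times\R^q\to\R$, the task is
\begin{equation}\label{eq:problem}
    \min_{u\in\R^p}~\obj(u)\triangleq\Phi(u,h(u,d)).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The hypotheses are those of \cite{hegray}.

\begin{assumption}\label{as:map}
    The map $u\mapsto h(u,d)$ is differentiable.
\end{assumption}
\begin{assumption}\label{as:objective}
    The maps $\obj$ and $\nabla\obj$ are Lipschitz with constants $M>0$ and $L>0$, respectively, and $\obj^*\triangleq\inf_u\obj(u)$ is finite.
\end{assumption}
\begin{assumption}\label{as:output}
    For each $u$, the map $y\mapsto\Phi(u,y)$ is Lipschitz with constant $M_\Phi$.
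\end{assumption}

Convexity is not assumed, so performance is measured by the size of $\nabla\obj$.

\subsection{Preliminaries of Gradient Estimation}
We need two facts. First, integrating $\nabla\obj$ along a segment gives the Taylor bound
\begin{equation}\label{eq:taylor}
    \big|\obj(w+s)-\obj(w)-\nabla\obj(w)^\top s\big|\leq\frac{L}{2}\|s\|^2,
    \quad w,s\in\R^p.
\end{equation}
Second, if $v$ is uniform on the unit sphere of $\R^p$ and $g\in\R^p$ is fixed, then
\begin{equation}\label{eq:sphere}
    \E[v]=0,\qquad \E[(g^\top v)^2]=\frac{\|g\|^2}{p}.
\end{equation}
Indeed, orthogonal invariance forces the mean to vanish and $\E[vv^\top]$ to be a multiple of the identity, and this matrix has trace one.

\section{The Gray-Box Controller}\label{sec:design}
\subsection{Update Rules}
Fix an initial point $w_0$, a step size $\eta>0$, an exploration radius $\delta>0$, and numbers $\alpha_k\in[0,1]$. For $k=0,1,\ldots$, the closed loop introduced in \cite{hegray} is
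\begin{subequations}\label{eq:controller}
\begin{align}
    u_k&=w_k+\delta v_k,\qquad y_k=h(u_k,d),\\
    \dir_{k,1}&=\nabla_u\Phi(u_k,y_k)+\hat H_k\nabla_y\Phi(u_k,y_k),\\
    \dir_{k,2}&=\frac{p}{\delta}\big(\Phi(u_k,y_k)-\Phi(u_{k-1},y_{k-1})\big)v_k,\label{eq:residual}\\
    \dir_k&=\alpha_k\dir_{k,1}+(1-\alpha_k)\dir_{k,2},\\
    w_{k+1}&=w_k-\eta\dir_k,
\end{align}
\end{subequations}
with $u_{-1}=0$ and $y_{-1}=0$. Each $v_k$ is uniform on the unit sphere and independent of everything generated before iteration $k$.

The matrix $\hat H_k\in\R^{p\times q}$ approximates the sensitivity $H_k\triangleq\nabla_u h(u_k,d)$, i.e., the transposed Jacobian. Its error $\epsilon_{H,k}\triangleq\|\hat H_k-H_k\|$ may be random. We take it to be bounded, as it is in every regime below. By induction, each $w_k$ and $\dir_k$ is then bounded, so all our expectations are finite.

\subsection{Combination Coefficients}
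The three accuracy regimes of \cite{hegray} have the common form
\begin{equation}\label{eq:error}
    \epsilon_{H,k}\leq\frac{\bar\epsilon}{(k+1)^\theta},\qquad k\geq0,
\end{equation}
where $\bar\epsilon>0$. They are highly accurate sensitivities ($\theta\geq\frac13$), bounded errors ($\theta=0$), and asymptotically accurate sensitivities ($0<\theta<\frac13$). For a tuning constant $C>0$, the coefficients prescribed there are
\begin{equation}\label{eq:schedule}
    \alpha_k=
    \begin{cases}
        1-\min\big\{Cp^{-1}(k+1)^{-\frac13},\,1\big\} & \text{if }\theta\geq\frac13,\\[2pt]
        \min\big\{Cp\,(k+1)^{\theta-\frac13},\,1\big\} & \text{if }0\leq\theta<\frac13.
    \end{cases}
\end{equation}

\section{Performance Analysis and Comparison}\label{sec:analysis}
\subsection{Performance Certificates}
We track the gradient, its scaled component along the exploration vector, and one scalar that collects all errors:
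\begin{equation}\label{eq:signals}
\begin{gathered}
    g_k\triangleq\nabla\obj(w_k),\qquad z_k\triangleq p\,|g_k^\top v_k|,\\
    b_k\triangleq\alpha_k(L\delta+M_\Phi\epsilon_{H,k})+(1-\alpha_k)\frac{\sqrt p\,L\delta}{2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:direction}
    Under Assumptions~\ref{as:map}--\ref{as:output}, the loop \eqref{eq:controller} satisfies, for $k\geq0$,
    \begin{equation}\label{eq:alignment}
        \E[g_k^\top\dir_k]\geq\E[\|g_k\|^2]-\E[b_k\|g_k\|].
    \end{equation}
    For $k\geq1$, every sample path satisfies
    \begin{equation}\label{eq:size}
        \|\dir_k\|\leq\frac{pM\eta}{\delta}\|\dir_{k-1}\|+\|g_k\|+z_k+z_{k-1}+2\sqrt p\,b_k.
    \end{equation}
\end{lemma}

Inequality \eqref{eq:alignment} says that the update follows the gradient on average, up to the error $b_k$. Inequality \eqref{eq:size} dominates its length by the state of a first-order linear system, which is stable if $pM\eta<\delta$. The coefficients $\alpha_k$ enter both inequalities only through $b_k$. For this reason, the certificate below needs no information about their schedule.

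\begin{theorem}\label{thm:main}
    Consider the loop \eqref{eq:controller} under Assumptions~\ref{as:map}--\ref{as:output}, with any horizon $T\geq1$ and any coefficients $\alpha_k\in[0,1]$.

    \emph{(i)} If the step size satisfies
    \begin{equation}\label{eq:step}
        pL\eta\leq\frac{1}{200},\qquad \frac{pM\eta}{\delta}\leq\frac25,
    \end{equation}
    then
    \begin{align}\label{eq:certificate}
        &\frac1T\sum_{k=0}^{T-1}\E[\|\nabla\obj(w_k)\|^2]\notag\\
        &\quad\leq\frac{4(\obj(w_0)-\obj^*)}{\eta T}
        +\frac{4M_\Phi^2}{T}\sum_{k=0}^{T-1}\alpha_k\E[\epsilon_{H,k}^2]\notag\\
        &\qquad+\frac{L^2\delta^2}{2T}\sum_{k=0}^{T-1}\big(8\alpha_k+p(1-\alpha_k)\big)
        +\frac{80L\eta}{T}\E[\|\dir_0\|^2].
    \end{align}

    \emph{(ii)} Let \eqref{eq:error} hold, and put $K\triangleq\max(C,1/C)$ and $\kappa\triangleq\max(\frac13,\frac23-\theta)$. Then \eqref{eq:certificate} holds for
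    \begin{equation}\label{eq:parameters}
        \delta=\frac{\sqrt2\,M}{112KLT^{1/3}},\qquad
        0<\eta\leq\frac{1}{224KLpT^\kappa}.
    \end{equation}
    If, moreover, $\eta$ equals this upper bound and $\alpha_k$ follows \eqref{eq:schedule}, then
    \begin{equation}\label{eq:rates}
        \frac1T\sum_{k=0}^{T-1}\E[\|\nabla\obj(w_k)\|^2]=
        \begin{cases}
            \mathcal{O}\big(p/T^{\frac23}\big) & \text{if }\theta\geq\frac13,\\
            \mathcal{O}\big(p/T^{\frac13}\big) & \text{if }\theta=0,\\
            \mathcal{O}\big(p/T^{\frac13+\theta}\big) & \text{if }0<\theta<\frac13.
        \end{cases}
    \end{equation}
    The implied constants depend only on $C$, $L$, $M$, $M_\Phi$, $\bar\epsilon$, $\obj(w_0)-\obj^*$, and $|\obj(w_0)-\Phi(0,0)|$.
\end{theorem}

The main theorem of \cite[Section~IV-A]{hegray} uses the parameters \eqref{eq:parameters}. It asserts the rates \eqref{eq:rates} and the version of \eqref{eq:certificate} in which $p(1-\alpha_k)$ is replaced by $p^2(1-\alpha_k)$ and the last term by $c/T$, with $c$ depending only on $M$ and the second moment of $\dir_0$. The errors $\epsilon_{H,k}$ are treated there as deterministic. Since $p\leq p^2$ and $80L\eta<1$, Theorem~\ref{thm:main} yields that statement in full, with any $c\geq\E[\|\dir_0\|^2]$.

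\begin{remark}
    The first residual $\Phi(u_0,y_0)-\Phi(0,0)$ need not be small. Hence $\|\dir_0\|$ can be of order $p/\delta$, which grows with $p$ and $T$. The factor $L\eta$ in the last term of \eqref{eq:certificate} offsets this growth, and our proof of \eqref{eq:rates} accounts for it.
\end{remark}

\subsection{Comparison with Existing Analyses}
Table~\ref{tab:comparison} lists what replaces each step of the original proof.

\begin{table}[!tb]
\centering
\caption{Steps in the two proofs of the certificate}
\label{tab:comparison}
\begin{tabularx}{\columnwidth}{lYY}
    \toprule
    \textbf{Step} & \textbf{Proof in \cite{hegray}} & \textbf{This article}\\
    \midrule
    Mean of $\dir_k$ & Smoothed objective, divergence theorem, gradient comparison & Expansion \eqref{eq:expansion}\\
    \midrule
    Size of $\dir_k$ & Second-moment recursion through an auxiliary evaluation point & Difference of two instances of \eqref{eq:expansion}\\
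    \midrule
    Sum over time & Lemma on recursive sequences & Triangle inequality\\
    \midrule
    Absorption & Separate estimates for decreasing and increasing $\alpha_k$ & One estimate for all $\alpha_k$\\
    \bottomrule
\end{tabularx}
\end{table}

Theorem~\ref{thm:main}(i) also covers the model-free controller $\alpha_k\equiv0$. Take \eqref{eq:parameters} with $K=1$, $\kappa=\frac13$, and the largest step size. The sensitivity term in \eqref{eq:certificate} vanishes, and the estimates of the other three terms in the appendix give $\mathcal{O}(p/T^{2/3})$. This improves the order $\mathcal{O}(p^2/T^{2/3})$ in \cite[Table~I]{hegray}. It is not a new rate for residual feedback: it agrees with \cite{chen}, and \cite{ye} has a better dependence on $p$. It does show that the factor $p$ separating the gray-box and model-free bounds in \cite{hegray} comes from the analysis. This observation concerns worst-case upper bounds and does not contradict the empirical advantage reported there.

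\section{Conclusion}\label{sec:conclusion}
We derived the nonconvex guarantee for gray-box feedback optimization from a Taylor expansion, the covariance of a random unit vector, and a small-gain estimate. The resulting certificate is valid for arbitrary combination coefficients, so a new schedule can be assessed by evaluating the two sums in \eqref{eq:certificate}. We did not revisit the dynamic regret bounds for convex time-varying problems in \cite[Section~V]{hegray}. A natural next question is whether plant dynamics can be included as a second stable system in the same small-gain estimate.

\appendix

\subsection{Proof of Lemma~\ref{lem:direction}}
By the chain rule, $\dir_{k,1}=\nabla\obj(u_k)+(\hat H_k-H_k)\nabla_y\Phi(u_k,y_k)$. Since $\|u_k-w_k\|=\delta$ and $\|\nabla_y\Phi\|\leq M_\Phi$,
\begin{equation}\label{eq:model}
    \|\dir_{k,1}-g_k\|\leq L\delta+M_\Phi\epsilon_{H,k}.
\end{equation}
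For $k\geq0$ the measured cost is $\obj(w_k+\delta v_k)$, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:expansion}
    \Phi(u_k,y_k)=\obj(w_k)+\delta\,(g_k^\top v_k+r_k),\qquad |r_k|\leq\frac{L\delta}{2}.
\end{equation}

Let $\E_k$ be the expectation conditional on the iterations before $k$, which determine $w_k$, $g_k$, and $\Phi(u_{k-1},y_{k-1})$. Inserting \eqref{eq:expansion} into \eqref{eq:residual} yields
\begin{align*}
    \E_k[g_k^\top\dir_{k,2}]
    &\stackrel{\text{(s.1)}}{=}p\,\E_k\big[(g_k^\top v_k)^2+r_k\,g_k^\top v_k\big]\\
    &\stackrel{\text{(s.2)}}{\geq}\|g_k\|^2-\frac{\sqrt p\,L\delta}{2}\|g_k\|.
\end{align*}
In (s.1), the term containing $\obj(w_k)-\Phi(u_{k-1},y_{k-1})$ drops out because $\E_k[v_k]=0$. Step (s.2) uses \eqref{eq:sphere} and its consequence $\E_k[|g_k^\top v_k|]\leq\|g_k\|/\sqrt p$. By \eqref{eq:model}, we also have
\begin{equation*}
    g_k^\top\dir_{k,1}\geq\|g_k\|^2-(L\delta+M_\Phi\epsilon_{H,k})\|g_k\|.
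\end{equation*}
Weighting these two bounds by $1-\alpha_k$ and $\alpha_k$ and taking expectations proves \eqref{eq:alignment}.

For $k\geq1$, subtract \eqref{eq:expansion} at time $k-1$ from \eqref{eq:expansion} at time $k$. As $|\obj(w_k)-\obj(w_{k-1})|\leq M\eta\|\dir_{k-1}\|$, we get
\begin{equation*}
    \|\dir_{k,2}\|\leq\frac{pM\eta}{\delta}\|\dir_{k-1}\|+z_k+z_{k-1}+pL\delta.
\end{equation*}
By \eqref{eq:model}, $\|\dir_{k,1}\|\leq\|g_k\|+L\delta+M_\Phi\epsilon_{H,k}$. The same weighting proves \eqref{eq:size}, because both weights are at most one and
\begin{equation*}
    \alpha_k(L\delta+M_\Phi\epsilon_{H,k})+(1-\alpha_k)pL\delta\leq2\sqrt p\,b_k. \tag*{$\square$}
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Part (i).} For a random sequence $x=(x_0,\ldots,x_{T-1})$, define the $L^2$ norm
\begin{equation*}
    \|x\|_T\triangleq\Big(\sum_{k=0}^{T-1}\E[\|x_k\|^2]\Big)^{1/2}.
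\end{equation*}
The delayed sequence $(0,x_0,\ldots,x_{T-2})$ has no larger norm. Put $G=\|g\|_T$, $B=\|b\|_T$, $N=\|\dir\|_T$, $N_0=(\E[\|\dir_0\|^2])^{1/2}$, and $\Delta=\obj(w_0)-\obj^*$. Since $v_k$ is independent of $g_k$, \eqref{eq:sphere} gives $\|z\|_T=\sqrt p\,G$.

Split off the entry $\dir_0$ and apply \eqref{eq:size} to the others. The triangle inequality and \eqref{eq:step} give
\begin{equation*}
    N\leq N_0+\tfrac25N+G+2\sqrt p\,G+2\sqrt p\,B.
\end{equation*}
Thus $N\leq\frac53(N_0+3\sqrt p\,G+2\sqrt p\,B)$. By the Cauchy--Schwarz inequality and $\frac{25}{9}(1+9+4)<40$,
\begin{equation}\label{eq:gain}
    N^2\leq40\,(N_0^2+pG^2+pB^2).
\end{equation}

Next, \eqref{eq:taylor} gives the descent inequality
\begin{equation}\label{eq:descent}
    \eta\,g_k^\top\dir_k\leq\obj(w_k)-\obj(w_{k+1})+\frac{L\eta^2}{2}\|\dir_k\|^2.
\end{equation}
Therefore,
\begin{align*}
    G^2-GB&\stackrel{\text{(s.1)}}{\leq}\sum_{k=0}^{T-1}\E[g_k^\top\dir_k]
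    \stackrel{\text{(s.2)}}{\leq}\frac{\Delta}{\eta}+\frac{L\eta}{2}N^2\\
    &\stackrel{\text{(s.3)}}{\leq}\frac{\Delta}{\eta}+20L\eta N_0^2+\frac{G^2+B^2}{10}.
\end{align*}
Here (s.1) sums \eqref{eq:alignment} and applies the Cauchy--Schwarz inequality, (s.2) telescopes \eqref{eq:descent}, and (s.3) uses \eqref{eq:gain} and $pL\eta\leq\frac1{200}$. Since $GB\leq\frac58G^2+\frac25B^2$ and $1-\frac58-\frac1{10}>\frac14$, we conclude that
\begin{equation}\label{eq:compact}
    G^2\leq\frac{4\Delta}{\eta}+2B^2+80L\eta N_0^2.
\end{equation}
Finally, convexity of the square in \eqref{eq:signals} gives
\begin{equation*}
    2b_k^2\leq4\alpha_k\big(L^2\delta^2+M_\Phi^2\epsilon_{H,k}^2\big)+(1-\alpha_k)\frac{pL^2\delta^2}{2}.
\end{equation*}
Substituting this into \eqref{eq:compact} and dividing by $T$ proves \eqref{eq:certificate}.

\emph{Part (ii).} As $K\geq1$ and $\kappa\geq\frac13$, the parameters \eqref{eq:parameters} satisfy $pL\eta\leq\frac1{224}$ and $pM\eta/\delta\leq\frac{1}{2\sqrt2}<\frac25$. Hence part (i) applies.

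For the rates, we check that each term on the right of \eqref{eq:certificate} is $\mathcal{O}(pT^{\kappa-1})$, which is the order claimed in \eqref{eq:rates}. Note that $T^{-2/3}\leq T^{\kappa-1}$.
\begin{enumerate}
    \item The first term equals $896KL\Delta\,pT^{\kappa-1}$.

    \item By \eqref{eq:error} and \eqref{eq:schedule}, $\alpha_k\epsilon_{H,k}^2\leq K\bar\epsilon^2p\,(k+1)^{\kappa-1}$. (Use $\alpha_k\leq1$ if $\theta\geq\frac13$, and $\alpha_k\leq Cp\,(k+1)^{\theta-1/3}$ otherwise.) Since
    \begin{equation*}
        \sum_{j=1}^{T}j^{\kappa-1}\leq\int_0^Tt^{\kappa-1}\,\mathrm{d}t\leq3T^\kappa,
    \end{equation*}
    the second term is at most $12KM_\Phi^2\bar\epsilon^2\,pT^{\kappa-1}$.

    \item The third term is at most $4pL^2\delta^2\leq M^2pT^{-2/3}$.

    \item We have $\|\dir_{0,1}\|\leq M+M_\Phi\bar\epsilon$ and
    \begin{equation*}
        \|\dir_{0,2}\|\leq pM+\frac{p}{\delta}\,|\obj(w_0)-\Phi(0,0)|.
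    \end{equation*}
    Thus $N_0=\mathcal{O}(pT^{1/3})$, and the last term is $\mathcal{O}(pT^{-1/3-\kappa})$, hence $\mathcal{O}(pT^{-2/3})$. \hfill$\square$
\end{enumerate}

\end{document}
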